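\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\Ibar}{\bar{\mathcal I}}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\toP}{\xrightarrow{P}}
\newcommand{\tod}{\xrightarrow{d}}

\begin{document}

\title{A Short Proof of Asymptotic Normality for\\
Prompt-Dependent Ranking of Large Language Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Avelar Menendez, Liu, and Dai (2026) construct confidence sets for the ranks of
large language models (LLMs) at a given prompt. Their guarantees rest on the
asymptotic normality of the constrained maximum likelihood estimator in a
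contextual Bradley--Terry--Luce model. We give a short elementary proof of this
theorem from a subset of its original assumptions. The only analytic estimate is
a scalar inequality of self-concordance type for the logistic function, which
follows from the mean value theorem. It yields the existence, the rate, and the
linear expansion of the estimator together. The proof needs no preliminary
consistency argument, no control of the Hessian on a neighborhood, no uniform
convergence lemma, and no fixed point theorem. We also derive the coverage
guarantees for utility differences and ranks, including the consistency of the
bootstrap covariance estimator that they require.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Leaderboards for large language models (LLMs) are often estimated from human
votes between pairs of responses \citep{chiang2024}. The votes are noisy, and
the better model for one kind of prompt may be the worse model for another.
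\citet{ald2026} address both issues by fitting a Bradley--Terry--Luce (BTL)
model \citep{bradley1952} with prompt covariates and reporting confidence sets
for ranks. Their main theorem states that the constrained maximum likelihood
estimator (MLE) is asymptotically normal. The validity of their confidence sets
follows from it.

The probabilistic part of this theorem is a central limit theorem for bounded
vectors. The work lies in linearizing the likelihood equation. A Taylor
remainder is quadratic in the estimation error, so it is useful only after the
estimator is known to be near the truth. Existing proofs therefore also locate
the estimator, by a consistency argument, a convexity lemma, a contraction, or a
lower bound on curvature.

This paper shows that one estimate does both jobs. Let $\hat u$ be the
estimation error, let $s$ and $H$ be the average score and information at the
true parameter, and let $B$ bound the design vectors. The logistic function
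satisfies
\[
|\sigma(b)-\sigma(a)-\sigma'(a)(b-a)|\le (b-a)\{\sigma(b)-\sigma(a)\}
\qquad\text{for all }a,b\in\mathbb R .
\]
Take $a$ and $b$ to be the true and fitted log-odds of a comparison. By the
likelihood equation, the right side averages to exactly $\hat u^\top s$. Hence
\[
\|H\hat u-s\|\le B\,\hat u^\top s\le B\|s\|\,\|\hat u\| .
\]
This bound is \emph{linear} in the estimation error, and its coefficient
$B\|s\|$ tends to zero. The remainder is therefore negligible relative to
$H\hat u$, with no prior knowledge of $\hat u$. Inequalities of this kind are
due to \citet{bach2010,bach2014}, and the limit law is classical for logistic
regression. What we offer is a shorter route from one to the other.

The paper makes two contributions.
\begin{itemize}
\item We prove the normality theorem in full, including existence and uniqueness
of the MLE, from the scalar inequality and textbook limit theorems. The whole
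proof is Appendix~\ref{app:main}.
\item We derive the coverage theorems from it. Because the key lemma is
deterministic, it applies to bootstrap samples unchanged, and no general theory
of the bootstrap is needed.
\end{itemize}

Section~\ref{sec:problem} sets up the model, and Section~\ref{sec:method}
recalls the estimator and the confidence sets. Section~\ref{sec:theory} states
the results. Section~\ref{sec:related} compares the proof with earlier ones, and
Section~\ref{sec:conclusion} concludes.

\section{Problem Formulation}
\label{sec:problem}

We use the model of \citet{ald2026}, with lighter notation.

\subsection{Contextual Pairwise Preference Model}

At a prompt with covariate $x\in\mathbb R^d$, model $j\in[M]=\{1,\dots,M\}$ has
utility $\theta_j(x)=\beta^*_{0j}+x^\top\beta^*_j$. Parameters are stacked as
$\beta=(\beta_{01},\dots,\beta_{0M},\beta_1^\top,\dots,\beta_M^\top)^\top$, and
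the true value $\beta^*$ is normalized to lie in
\[
\Theta=\Bigl\{\beta\in\mathbb R^{M+Md}:\ \sum_{j}\beta_{0j}=0,\
\sum_{j}\beta_j=0\Bigr\}.
\]
Let $\mathcal P$ be the orthogonal projection onto $\Theta$, and let
$e_1,\dots,e_M$ be the standard basis of $\mathbb R^M$. For $j\ne k$, define
\[
z_{jk}(x)=\begin{pmatrix}e_j-e_k\\ (e_j-e_k)\otimes x\end{pmatrix},
\qquad\text{so that}\qquad
z_{jk}(x)^\top\beta^*=\theta_j(x)-\theta_k(x).
\]
The entries of $e_j-e_k$ sum to zero, so \emph{each $z_{jk}(x)$ is a nonzero
element of $\Theta$}.

If comparison $l\in[L]$ sets model $j$ against model $k$ at prompt $x_l$, put
$z_l=z_{jk}(x_l)$, and let $y_l\in\{0,1\}$ indicate that $j$ wins. The
observations $(z_l,y_l)$ are independent, with
\[
\PP(y_l=1\mid z_l)=\sigma(z_l^\top\beta^*),\qquad \sigma(a)=(1+e^{-a})^{-1}.
\]
They need not be identically distributed. This covers deterministic designs,
fixed prompts with randomly drawn pairs, and random prompts.

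\subsection{Ranking Inference Targets}

The rank of model $j$ at a fixed prompt $x$ is
$r_j(x)=1+|\{k:\theta_k(x)>\theta_j(x)\}|$. Ties are allowed. Given
$\alpha\in(0,1)$, a marginal confidence set should contain one rank, and a
simultaneous confidence set all $M$ ranks, with asymptotic probability at least
$1-\alpha$.

\section{Methodology}
\label{sec:method}

This section recalls the procedure of \citet{ald2026}.

\subsection{Estimation with Pairwise Comparisons}

The constrained MLE $\hat\beta$ minimizes
\[
\ell(\beta)=\sum_{l=1}^L\bigl\{\log(1+e^{z_l^\top\beta})-y_lz_l^\top\beta\bigr\}
\]
over $\Theta$. If there is no unique minimizer, set $\hat\beta=0$.

Let $\hat\Sigma$ be a positive semidefinite estimate of the covariance of
$\hat\beta$. \citet{ald2026} use a bootstrap estimate without fixing the
resampling scheme. We take this to mean the sample covariance matrix of the MLEs
from $K$ resamples, drawn independently given the data. We allow both standard
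schemes: drawing $L$ observations with replacement, and redrawing the outcomes
from the fitted model.

\subsection{Confidence Intervals for Utility Differences}

Fix $x$ and a nonempty set $S$ of ordered pairs of distinct models. Let $X_S$
have rows $z_{jk}(x)^\top$ for $(j,k)\in S$, and put $\Delta_S(x)=X_S\beta^*$.
For a finite set $\mathcal Z\subset\Theta\setminus\{0\}$, define
\[
T(w,V)=\max_{z\in\mathcal Z}\frac{z^\top w}{\sqrt{z^\top Vz}} .
\]
Let $\hat F$ be the distribution function, given $\hat\Sigma$, of
$T(W,\hat\Sigma)$ with $W\sim\mathcal N(0,\hat\Sigma)$. It may be replaced by
the empirical distribution function of $Q$ independent simulated values, where
$Q\to\infty$ with $L$. With $\hat t=\inf\{t:\hat F(t)\ge1-\alpha\}$, the
procedure asserts that
\begin{equation}
\label{eq:assert}
z^\top\beta^*\ge z^\top\hat\beta-\hat t\,\sqrt{z^\top\hat\Sigma z}
\qquad\text{for all }z\in\mathcal Z .
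\end{equation}
Taking $\mathcal Z$ to consist of the vectors $z_{jk}(x)$, $-z_{jk}(x)$, or
$\pm z_{jk}(x)$, for $(j,k)\in S$, gives the rectangles $C_{\rm lower}$,
$C_{\rm upper}$, and $C_{\rm symm}$ for $\Delta_S(x)$. The rectangle
$C_{\rm equiv}$ is the intersection of the first two, each computed with
$\alpha/2$ in place of $\alpha$. If an estimated standard error is zero, the
rectangles may be defined arbitrarily.

\subsection{Confidence Sets for Ranks}

Given a rectangle $C=\prod_{(j,k)\in S}C_{jk}$, the construction of
\citet{mogstad2024} sets
\begin{gather*}
N_j^+=\{k\ne j:C_{jk}\subset(0,\infty)\},\qquad
N_j^-=\{k\ne j:C_{jk}\subset(-\infty,0)\},\\
\mathcal R_j(x)=\{|N_j^-|+1,\dots,M-|N_j^+|\}.
\end{gather*}
Marginal inference uses $S_j=\{(j,k):k\ne j\}$. Simultaneous inference uses the
set $S_{\rm sim}$ of all ordered pairs of distinct models.

\section{Theoretical Guarantees}
\label{sec:theory}

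Throughout, $L\to\infty$ while $M$ and $d$ stay fixed. We use the Euclidean norm
for vectors and the operator norm for matrices.

\subsection{Asymptotic Normality of the Utility Estimation}

\begin{assumption}[Boundedness]
\label{as:bounded}
There is a constant $B$ such that $\|z_l\|\le B$ for all $l$.
\end{assumption}

\begin{assumption}[Limiting Fisher Information]
\label{as:fisher}
The matrices
$L^{-1}\sum_{l=1}^L\EE[\sigma'(z_l^\top\beta^*)z_lz_l^\top]$
converge to a matrix $\Ibar$ that is positive definite on $\Theta$.
\end{assumption}

These are the first half of Assumption~3 and Assumption~4 of \citet{ald2026}.
We do not use their separate conditions on graph connectivity, design rank, or
bounded utilities. The next result therefore contains their main theorem, the
first theorem of their Section~4.1.

\begin{theorem}
\label{thm:main}
Under Assumptions~\ref{as:bounded} and~\ref{as:fisher}, the function $\ell$ has
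a unique minimizer on $\Theta$ with probability tending to one, and
\[
\sqrt L(\hat\beta-\beta^*)\tod\mathcal N(0,\Sigma),
\qquad \Sigma=(\mathcal P\Ibar\mathcal P)^\dagger ,
\]
where $\dagger$ denotes the Moore--Penrose inverse.
\end{theorem}

\noindent
Two features of the proof deserve mention. First, the normalization costs
nothing, because the design vectors already lie in $\Theta$ and the problem is
an ordinary logistic regression in that space. Second, the minimization is over
all of $\Theta$, yet the Hessian is estimated only at the single point
$\beta^*$. Multiplying by $X_S$ gives the limit law of the utility differences.

\begin{corollary}
Under the same assumptions,
$\sqrt L\{X_S\hat\beta-\Delta_S(x)\}\tod\mathcal N(0,X_S\Sigma X_S^\top)$.
\end{corollary}

\begin{theorem}
\label{thm:cover}
Suppose that Assumptions~\ref{as:bounded} and~\ref{as:fisher} hold and that
$L\hat\Sigma\toP\Sigma$. Then $\PP\{\Delta_S(x)\in C\}\to1-\alpha$ for
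$C=C_{\rm lower},C_{\rm upper},C_{\rm symm}$, and
$\liminf_L\PP\{\Delta_S(x)\in C_{\rm equiv}\}\ge1-\alpha$.
\end{theorem}

\begin{proposition}
\label{prop:boot}
Suppose that Assumptions~\ref{as:bounded} and~\ref{as:fisher} hold,
$K\to\infty$, and $\log K=o(L)$. Under either resampling scheme, the bootstrap
estimate satisfies $L\hat\Sigma\toP\Sigma$.
\end{proposition}

\noindent
Some convention about the resamples is unavoidable. The covariance over
\emph{all} resamples is not defined, since a resample that repeats a single
observation has no MLE. When $\log K=o(L)$, all $K$ estimates exist with
probability tending to one, so none has to be truncated or discarded.

\subsection{Statistical Inference for Ranks}

\begin{theorem}
\label{thm:rank}
Let $C$ be any rectangle with $\liminf_L\PP\{\Delta_S(x)\in C\}\ge1-\alpha$.
If $S=S_j$, then $\liminf_L\PP\{r_j(x)\in\mathcal R_j(x)\}\ge1-\alpha$. If
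$S=S_{\rm sim}$, then
\[
\liminf_{L\to\infty}\PP\{r_j(x)\in\mathcal R_j(x)\text{ for all }j\in[M]\}
\ge1-\alpha .
\]
\end{theorem}

\noindent
Theorems~\ref{thm:cover} and~\ref{thm:rank}, with Proposition~\ref{prop:boot},
give the three coverage theorems of \citet{ald2026}. We read their coverage
limits as lower limits, since for a general rectangle the probabilities need not
converge.

\section{Related Work}
\label{sec:related}

Three lines of work bear on the proof: the asymptotic theory of logistic
regression, self-concordant analysis, and inference for ranks.

\paragraph{Asymptotics of logistic regression.}
Asymptotic normality of the logistic MLE is classical; see
\citet{fahrmeir1985}. The proof of \citet{ald2026} has the traditional form. It
establishes consistency by a third-order expansion on a small sphere and then
proves convergence of the Hessian at a random intermediate point.
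\citet{hjort1993} avoid a separate consistency step. They expand the rescaled
criterion pointwise, make the expansion uniform on compact sets by a convexity
lemma, and pass to minimizers by a second lemma. \citet{kuchibhotla2018} obtains
a deterministic expansion from the Banach fixed point theorem, after comparing
Hessians throughout a ball. Convex localization, as in
\citet[Lemma~3]{chardon2024}, gives existence and a rate from a lower bound on
the Hessian over a neighborhood; a limit law then needs a further expansion.
These methods cover more general losses than ours. For the present theorem, our
proof keeps their two probabilistic inputs, the limits of $s$ and $H$, and
replaces the rest by Lemma~\ref{lem:key}.

\paragraph{Self-concordant analysis.}
The closest work is that of Bach, who exploits the bound
$|\sigma''|\le\sigma'$. \citet[Propositions~1 and~2]{bach2010} derives global
exponential Taylor bounds for the loss, its gradient, and its Hessian. He uses
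them to prove that the minimizer exists and is close to one Newton step, a
conclusion of the same type as Lemma~\ref{lem:key}. In an analysis of stochastic
gradient descent, \citet{bach2014} bounds the error of linearizing the gradient
by a multiple of the Bregman divergence of the loss. Our
inequality~\eqref{eq:vector} is a weaker form of that bound, and we claim no
novelty for it. Bach controls the distance to the optimum by a separate
exponential curvature estimate (his Lemmas~9 and~13). The step we have not seen
elsewhere is to combine the weaker form with the likelihood equation, which
makes a separate curvature estimate unnecessary.

\paragraph{Inference for ranks and the bootstrap.}
The argument for Theorem~\ref{thm:rank} is that of \citet{mogstad2024}, included
for completeness. Calibration by a Gaussian maximum is standard
\citep{hothorn2008}, as is the use of the probability integral transform to
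study coverage \citep{beran1987}. \citet{chatterjee2005} study bootstrap
variances for estimating equations after modifying the estimator on an
exceptional event. \citet{han2027} prove consistency of a truncated bootstrap
covariance in a multi-objective extension of the present model, under
identically distributed sampling.

\section{Conclusion and Discussion}
\label{sec:conclusion}

The limit theory behind prompt-dependent rank inference reduces to one scalar
inequality and limit theorems for bounded averages. The likelihood equation
bounds its own linearization error, so the estimator does not have to be located
first. In the proof of Theorem~\ref{thm:main}, independence is used only to
obtain the limits of $\sqrt L\,s$ and $H$. An extension to dependent votes, such
as several votes from one conversation, would only need new proofs of these two
limits, with the covariance adjusted accordingly.

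\newpage
\appendix

\section{Proofs}

Define
\[
\xi_l=\{y_l-\sigma(z_l^\top\beta^*)\}z_l,\qquad
s=\frac1L\sum_{l=1}^L\xi_l,\qquad
H=\frac1L\sum_{l=1}^L\sigma'(z_l^\top\beta^*)z_lz_l^\top,\qquad
\hat u=\hat\beta-\beta^* .
\]
Since every $z_l$ lies in $\Theta$, so do $s$ and $\nabla\ell$. The matrices $H$
and $\Ibar$ map $\Theta$ into itself and vanish on $\Theta^\perp$. We therefore
work in $\Theta$, and take inverses and eigenvalues there. In particular,
$\Sigma=(\mathcal P\Ibar\mathcal P)^\dagger$ is $\Ibar^{-1}$ extended by zero on
$\Theta^\perp$. Let $\lambda$ be the smallest eigenvalue of $H$.

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}

\subsubsection{Main Proof of Theorem~\ref{thm:main}}

\begin{proof}
The $\xi_l$ are independent, centered, and bounded in norm by $B$. Since
$\sigma'=\sigma(1-\sigma)$, their average covariance is $\EE H$, which tends to
$\Ibar$. Under these conditions the Lindeberg--Feller theorem
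\citep[Proposition~2.27]{vaart1998} gives $\sqrt L\,s\tod\mathcal N(0,\Ibar)$.
Each entry of $H$ has variance $O(1/L)$, so $H\toP\Ibar$.

It follows that $\lambda-B\|s\|\toP\lambda_{\min}(\Ibar)>0$. With probability
tending to one, Lemma~\ref{lem:key} below therefore applies. It gives a unique
minimizer, with
\[
\|H\hat u-s\|\le\frac{B\|s\|^2}{\lambda-B\|s\|}=O_P(1/L).
\]
By Slutsky's theorem,
$\sqrt L\,\hat u=H^{-1}\sqrt L\,s+O_P(L^{-1/2})\tod\mathcal N(0,\Sigma)$.
\end{proof}

\subsubsection{Auxiliary Lemma for the Proof of Theorem~\ref{thm:main}}

The lemma is deterministic. It holds for any outcomes, any $z_l\in\Theta$ with
$\|z_l\|\le B$, and any reference point $\beta^*\in\Theta$.

\begin{lemma}
\label{lem:key}
If $B\|s\|<\lambda$, then $\ell$ has a unique minimizer $\beta^*+\hat u$ on
$\Theta$, and
\[
\|H\hat u-s\|\le B\|s\|\,\|\hat u\|,
\qquad
\|\hat u\|\le\rho:=\frac{\|s\|}{\lambda-B\|s\|}.
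\]
\end{lemma}

\begin{proof}
For real $a$ and $b$, the mean value theorem gives
$\sigma(b)-\sigma(a)=\sigma'(c)(b-a)$ with $c$ between $a$ and $b$. The map
$p\mapsto p(1-p)$ is $1$-Lipschitz on $[0,1]$ and $\sigma$ is increasing, so
$|\sigma'(c)-\sigma'(a)|\le|\sigma(c)-\sigma(a)|\le|\sigma(b)-\sigma(a)|$.
Multiplying by $|b-a|$ gives
\begin{equation}
\label{eq:scalar}
|\sigma(b)-\sigma(a)-\sigma'(a)(b-a)|\le(b-a)\{\sigma(b)-\sigma(a)\}.
\end{equation}
For $u\in\Theta$, put
\[
G(u)=\frac1L\sum_{l=1}^L
\{\sigma(z_l^\top\beta^*+z_l^\top u)-\sigma(z_l^\top\beta^*)\}z_l,
\qquad\text{so that}\qquad
\frac1L\nabla\ell(\beta^*+u)=G(u)-s .
\]
Applying \eqref{eq:scalar} to each term, with $a=z_l^\top\beta^*$ and
$b-a=z_l^\top u$, gives
\begin{equation}
\label{eq:vector}
\|G(u)-Hu\|\le B\,u^\top G(u).
\end{equation}

Suppose that $u^\top\nabla\ell(\beta^*+u)\le0$. Then
$u^\top G(u)\le u^\top s\le\|s\|\,\|u\|$, so \eqref{eq:vector} yields
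\[
\lambda\|u\|^2\le u^\top Hu\le u^\top G(u)+\|u\|\,\|G(u)-Hu\|
\le\|s\|\,\|u\|+B\|s\|\,\|u\|^2 ,
\]
and hence $\|u\|\le\rho$. Thus $\ell$ strictly increases along every ray from
$\beta^*$ beyond distance $\rho$. A minimizer $\beta^*+\hat u$ over the closed
ball $\|u\|\le\rho$ is then a minimizer over $\Theta$. It is unique, because
$\lambda>0$ forces the $z_l$ to span $\Theta$, which makes $\ell$ strictly
convex. The gradient vanishes there, so $G(\hat u)=s$, and \eqref{eq:vector}
reads $\|s-H\hat u\|\le B\,\hat u^\top s\le B\|s\|\,\|\hat u\|$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:cover}}

\begin{proof}
Each $z\in\mathcal Z$ is a nonzero element of $\Theta$, so $z^\top\Sigma z>0$.
Hence $T$ is continuous at every point $(w,\Sigma)$, and the estimated standard
errors are positive with probability tending to one. When they are,
\eqref{eq:assert} says that $T_L\le\hat t$, where
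$T_L=T(\sqrt L\,\hat u,L\hat\Sigma)$. Let $g$ be a standard normal vector. By
Theorem~\ref{thm:main}, $T_L\tod T(\Sigma^{1/2}g,\Sigma)$. The limit is a
maximum of finitely many standard normal variables, so it has no atoms and its
distribution function $F$ is continuous. Thus $F(T_L)$ converges in distribution
to the uniform law on $[0,1]$.

As a positive semidefinite matrix $V$ tends to $\Sigma$, we have
$T(V^{1/2}g,V)\to T(\Sigma^{1/2}g,\Sigma)$ for every $g$. Taking
$V=L\hat\Sigma$ shows that $\hat F(t)\toP F(t)$ for each $t$. Simulation only
adds a centered error of variance at most $1/Q$. Since $\hat F$ is a
distribution function and $F$ is continuous, the convergence is uniform in $t$.
From $\hat F(\hat t-)\le1-\alpha\le\hat F(\hat t)$ we get
$F(\hat t)\toP1-\alpha$. Both outer terms in
\[
\PP\{F(T_L)<F(\hat t)\}\le\PP\{T_L\le\hat t\}\le\PP\{F(T_L)\le F(\hat t)\}
\]
therefore tend to $1-\alpha$. The claim for $C_{\rm equiv}$ follows by a union
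bound.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:boot}}

We use the inequality of \citet{hoeffding1963}: an average of $L$ independent
variables with values in $[-A,A]$ differs from its mean by more than
$\varepsilon$ with probability at most $2\exp\{-L\varepsilon^2/(2A^2)\}$.

\begin{proof}
Consider first resampling with replacement. Let $s_m,H_m,\lambda_m,\hat u_m$ be
the versions of $s,H,\lambda,\hat u$ for resample $m\in[K]$, still with
reference point $\beta^*$. Given the data, $s_m$ and $H_m$ are averages of $L$
independent bounded terms, with means $s$ and $H$. Hoeffding's inequality, a
union bound over entries and resamples, and $\log K=o(L)$ give
$\max_m(\|s_m-s\|+\|H_m-H\|)\toP0$. Hence $\max_m\|s_m\|\toP0$ and
$\max_m\|H_m-\Ibar\|\toP0$. With probability tending to one,
Lemma~\ref{lem:key} thus applies to all resamples at once, and
\begin{equation}
\label{eq:boot}
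\|\hat u_m-\Sigma s_m\|
\le\|\Sigma\|\,\|\Ibar\hat u_m-s_m\|
\le\|\Sigma\|\,\frac{\|H_m-\Ibar\|+B\|s_m\|}{\lambda_m-B\|s_m\|}\,\|s_m\|
\le\delta_L\|s_m\|,
\end{equation}
where $\delta_L\toP0$ does not depend on $m$.

Given the data, the vectors $\sqrt L(s_m-s)$ are independent and centered, and
their coordinates have fourth moments at most $3(2B)^4$. Their common covariance
is $J=L^{-1}\sum_l\xi_l\xi_l^\top-ss^\top$. By Chebyshev's inequality, their
sample covariance is $J+O_P(K^{-1/2})$, and also $J\toP\Ibar$. A common shift
does not change a sample covariance, so that of the vectors $\sqrt L\,\Sigma s_m$
tends in probability to $\Sigma\Ibar\Sigma=\Sigma$. Since
$L\,\EE\|s_m\|^2\le2B^2$, the bound \eqref{eq:boot} gives
$K^{-1}\sum_mL\|\hat u_m-\Sigma s_m\|^2\toP0$. By the Cauchy--Schwarz
inequality, the sample covariance $L\hat\Sigma$ of the vectors
$\sqrt L\,\hat u_m$ has the same limit $\Sigma$.

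If the outcomes are redrawn from the fitted model, use $\hat\beta$ as the
reference point. Every $H_m$ then equals one matrix $\hat H$, and
$\|\hat H-H\|\le B^3\|\hat u\|\toP0$ because $|\sigma''|\le1$. Given the data,
$\sqrt L\,s_m$ is centered with covariance $\hat H$. The argument above applies
with $(0,\hat H,\hat H)$ in place of $(s,H,J)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rank}}

\begin{proof}
On the event $\Delta_S(x)\in C$, every $j$ with $S_j\subseteq S$ satisfies
\[
N_j^-\subseteq\{k:\theta_k(x)>\theta_j(x)\}
\subseteq[M]\setminus(N_j^+\cup\{j\}).
\]
Counting gives $|N_j^-|+1\le r_j(x)\le M-|N_j^+|$, that is,
$r_j(x)\in\mathcal R_j(x)$. Both claims follow.
\end{proof}

\end{document}
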